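# Relational Clustering in Near-Linear Time for Every k

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known algorithms for $k$-center, $k$-median and $k$-means clustering over an acyclic join take $\tilde O(kN)$ time, where $N$ is the size of the database. Esmailpour and Sintos asked whether $\tilde O(N)$ is possible. We show that it is, if the clustering is represented implicitly and may use $(1+\varepsilon)k$ centers. In $\tilde O(N)$ time we compute one summary of polylogarithmic size that serves every $k$, including $k\gg N$. It determines a clustering whose cost is at most $1+\varepsilon$ times the optimum, and a bound on that cost with the same guarantee. The center of any join result can then be found in $\tilde O(N)$ time. For $k$-median and $k$-means, the bound is within a factor $1+\varepsilon$ of the optimum with exactly $k$ centers for almost every $k$. Achieving this for all $k$ would give a near-linear algorithm for triangle detection.

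The summary consists of answers to emptiness queries that are chosen before the data is seen. Hence, for every conjunctive query, estimating clustering costs is no harder than testing emptiness, up to polylogarithmic factors. The summary can be maintained in polylogarithmic time per insertion for acyclic queries, and per insertion or deletion for hierarchical queries.

## 1 Introduction

A data set that is to be clustered is often defined by a join. The tables have $N$ tuples, while the join may have $N^2$, $N^3$ or more results. Relational algorithms aim for a running time that depends on the tables only. For acyclic joins, a line of work has brought the time for the three classical clustering objectives down to $\tilde O(kN)$ [16].

The factor $k$ matters most when the join is large. Suppose a table of purchases is joined with itself to form all pairs of items bought together. Quantizing these pairs may call for more than $N$ codewords, and then $kN$ exceeds the size of the join. Moreover, $k$ is rarely known in advance. One first wants to see how the cost falls as $k$ grows, and to keep this information current as tuples arrive. Esmailpour and Sintos [16] emphasize the regime of large $k$, and they ask whether other geometric techniques can achieve $\tilde O(N)$ time.

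An algorithm with this running time cannot write down $k\gg N$ centers. It can still return the cost and a way to evaluate the clustering. We show how to do this, almost optimally and for all $k$ at once.

### 1.1 Notation and problem definition

**Queries.** Let $q$ be a fixed conjunctive query with $d\ge1$ output attributes, and let $\mathbf D$ be a database with $N$ tuples. Projections and self-joins are allowed. The query is *acyclic* if its atoms have a join tree. The set to be clustered is $P=q(\mathbf D)$.

We assume that $P\subseteq\{0,\dots,\Delta-1\}^d$, where $\Delta\ge N$ is a sufficiently large power of two, and we put $L=1+\log_2\Delta$. The parameter $\varepsilon\in(0,1/10]$ is a constant. The notation $\tilde O$ hides factors $L^{O(1)}$, which may depend on $q$ and $\varepsilon$. They are polylogarithmic in $N$ when values have polylogarithmically many bits. In error terms such as $O(\varepsilon)$, the constant depends only on $d$.

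*With high probability* means with probability $1-\Delta^{-c}$ for any desired constant $c$. This permits union bounds over $\Delta^{O(1)}$ events.

**Clustering.** For a finite set $S\subset\mathbb R^d$, the $k$-center cost is $\max_{p\in P}\operatorname{dist}(p,S)$. The $k$-median ($z=1$) and $k$-means ($z=2$) costs are
$$\operatorname{cost}(P,S)=\sum_{p\in P}\operatorname{dist}(p,S)^z .$$
For a weighted set, each term is multiplied by its weight. We write $\mathrm{OPT}_k$ for the least cost with $k$ centers. Section 7 treats the variant of [16], in which centers must belong to $P$.

**Definition 1.1.** An *$(\varepsilon,\delta)$-solution for $k$* consists of a number $v\le(1+\varepsilon)\mathrm{OPT}_k$ and a map $\mathsf{Center}:P\to\mathbb R^d$. The map takes at most $(1+\delta)k$ values, and assigning every $p$ to $\mathsf{Center}(p)$ costs at most $v$.

In particular,
$$\mathrm{OPT}_{\lfloor(1+\delta)k\rfloor}\le v\le(1+\varepsilon)\mathrm{OPT}_k .$$

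### 1.2 Related work

Relational $k$-means was studied by Curtin et al. [11] and Moseley et al. [24]. Agarwal et al. [4] obtained $\tilde O(k^2N)$ time for $k$-center. Esmailpour and Sintos [15] obtained the same leading term for $k$-median and $k$-means, and later reduced it to $\tilde O(kN)$ for all three objectives [16]. To our knowledge, no better bound has been published even for estimating the cost.

Our geometric arguments are closest to work on data streams. Frahling, Indyk and Sohler [18] estimate spanning tree weight from sampled grid cells. Frahling and Sohler [19] build coresets from heavy cells, and our local summaries follow their construction. Czumaj et al. [12] estimate planar facility location cost by splitting the input into small independent instances and sampling them. These algorithms read every point, which we cannot afford. We also use shifted grids [21], extra centers that shield a region from its exterior [7], and prices for centers [23].

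Dell, Lapinskas and Meeks [13] count and sample hyperedges using adaptive emptiness queries on product sets. Focke et al. [17] apply this to conjunctive queries. Addanki, McGregor and Musco [3] give non-adaptive algorithms for graphs. Our sketches combine their use of neighborhood sizes with exponential scaling [5, 9] and a recursion over coordinates, as in [8].

### 1.3 Our results

| Problem | Method | Centers | Approximation | Running time |
|---|---|---|---|---|
| $k$-center | [16] | $k$, listed | $2+\varepsilon$ | $\tilde O(kN)$ |
| | Theorem 5.1 | $(1+\varepsilon)k$, implicit | $1+\varepsilon$ | $\tilde O(N)$ |
| $k$-median | [16] | $k$, listed | $(2+\varepsilon)\gamma$ | $\tilde O(kN+T_\gamma(k))$ |
| | Theorem 6.5 | $(1+\varepsilon)k$, implicit | $1+\varepsilon$ | $\tilde O(N)$ |
| $k$-means | [16] | $k$, listed | $(4+\varepsilon)\gamma$ | $\tilde O(kN+T_\gamma(k))$ |
| | Theorem 6.5 | $(1+\varepsilon)k$, implicit | $1+\varepsilon$ | $\tilde O(N)$ |

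*Table 1. Results for acyclic queries. $T_\gamma$ is the time of a $\gamma$-approximation algorithm on explicit points. In our rows the time is spent once, after which each $k$ costs $\tilde O(1)$.*

- In Section 4 we show how to sample a nonempty quadtree cell, together with a description of its contents, using emptiness queries fixed in advance.
- In Sections 5 and 6 we obtain the new bounds in Table 1. For $k$-median and $k$-means, the fraction of extra centers may be any inverse polylogarithm.
- In Section 7 we obtain a $(1+\varepsilon)$-approximation of $\mathrm{OPT}_k$ itself for almost every $k$, for these two objectives. We then treat centers from $P$, cyclic queries, updates and streams. Finally, we give reductions that explain the extra centers and the implicit output.

The exponents of our logarithmic factors are large, and we have not tried to reduce them.

## 2 Preliminaries

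**Tests and sketches.** Let $\mathbb U=\{0,\dots,2^L-1\}$. A *test* is a product set $U=U_1\times\dots\times U_d\subseteq\mathbb U^d$. Its factors need not be intervals. The *outcome* of $U$ on a set $X$ is positive if $X\cap U\ne\emptyset$. The test *isolates* $x$ if $X\cap U=\{x\}$. An intersection of tests is a test.

A *sketch* is a random family of tests, drawn without looking at the input, together with a decoder that reads their outcomes. Its *size* is the number of tests.

Our tests are defined by random functions, each applied to some leading bits of one shifted coordinate. We draw their values when first needed and store them in a dictionary. For a sketch of size $s$, membership in a factor is then decided in $(sL)^{O(1)}$ time.

**Lemma 2.1.** *If $q$ is acyclic, the outcomes of such a sketch on $P$ can be computed in $N(sL)^{O(1)}$ time.*

*Proof.* For each test, give every atom its own copy of its relation. Delete the tuples in which some output attribute lies outside its factor. Decide emptiness with Yannakakis's algorithm [26]. ∎

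**Shifted quadtree.** We add one uniformly random vector from $\{0,\dots,\Delta-1\}^d$ to all points and still call the result $P$. For $0\le i\le L$, a *cell of level $i$* is a cube $2^i(a+[0,1)^d)\subseteq[0,2^L)^d$ with $a$ integral. Its *name* is $a$ and its *corner* is $2^ia$. The cell of level $L$ is the *root*.

Two cells of the same level are *neighbors* if their closures meet, so a cell is its own neighbor. A cell $Q\subseteq R$ *borders* $R$ if its closure meets the boundary of $R$. If it does not, every point of $Q$ is at distance at least $\operatorname{side}(Q)$ from the complement of $R$.

**Small instances.** We use the following result on local search. Integer weights are treated as coincident points and affect only the evaluation of costs.

**Lemma 2.2 ([10, 20]).** *Fix $d$, $\varepsilon$ and $z\in\{1,2\}$. Given a set $C\subset\mathbb U^d$ with nonnegative integer weights, a finite set $F\subset\mathbb R^d$ and an integer $j$, a deterministic polynomial-time algorithm finds at most $j$ centers in $F$ whose cost is within a factor $1+\varepsilon$ of the best such choice.*

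The same holds for unrestricted centers. Let $F$ contain $C$ and, for each $p\in C$ and each power of two $\rho\in[\varepsilon/4,\sqrt d\,2^{L+1}]$, a grid of spacing $\varepsilon\rho/(2\sqrt d)$ covering the ball of radius $\rho$ around $p$. An optimal center at distance $r\ge\varepsilon/4$ from $C$ has a candidate within $\varepsilon r$. A closer center can be moved onto its nearest point of $C$. In both cases, no distance grows by more than a factor $1+\varepsilon$.

## 3 Overview

**Previous methods.** The algorithms of [16] expand a geometric tree on demand and pay $\tilde O(N)$ for each node. Since they visit every cluster, they pay a factor $k$.

One might instead inspect a few typical clusters and extrapolate. Sampling join results does not achieve this, because almost all clusters may together hold a negligible fraction of the results. Counting in boxes does not suffice either: on a general set of $n$ points, sampling a nonempty grid cell needs $\Omega(\sqrt n)$ range counting queries [14].

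**Our approach.** A join supports more than boxes. An arbitrary filter on each attribute is as cheap as an interval. With random filters we can isolate an almost uniformly random nonempty cell. Intersecting the isolating test with further tests lets us run a second sketch inside that cell, although we did not know in advance which cell it would be.

For $k$-center this nearly suffices, because only one scale matters. For $k$-median and $k$-means the relevant scale varies from place to place, and far more than $k$ cells of a given level may be nonempty. We therefore use a counting sketch that misses most sparse cells entirely. The cells that it touches number only $\tilde O(k)$.

We group the touched cells into regions of polylogarithmic complexity. After adding $\delta k$ centers, the regions can be clustered independently. A short rule tells each region how many centers to use, and a sample of regions estimates the total size and cost of every rule at once.

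## 4 Sketching the Cells of a Quadtree

### 4.1 Counting, sampling and listing

In the next three lemmas, $X\subseteq\mathbb U^d$ is any fixed set. Each decoder runs in time polynomial in $L$ and the size of the sketch. The proofs are in Appendix A.

**Lemma 4.1 (Counting).** *For $\alpha\in(0,1)$ and $\theta>0$ there is a sketch of size at most $K=(L/\alpha)^{O(1)}$, with $K$ independent of $\theta$, whose decoder returns an integer $\tilde n\ge0$ such that:*

1. *with high probability, $\bigl|\tilde n-|X|\bigr|\le\alpha|X|+\theta$;*
2. *$\tilde n=0$ if all outcomes are negative;*
3. *each fixed point belongs to some test with probability at most $K/\theta$.*

Taking $\theta=\alpha$ gives a purely relative error of $2\alpha$. Property 3 is what will hide the sparse cells.

**Lemma 4.2 (Sampling).** *For $\xi\in(0,1)$ there is a sketch of size $(L/\xi)^{O(1)}$ with the following property. If $X\neq\emptyset$, the sketch can be coupled with a uniform point $x\in X$ so that, with probability at least $1-\xi$, the decoder returns $x$ and a test of the sketch that isolates $x$.*

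**Lemma 4.3 (Listing).** *For an integer $M\ge1$ there is a sketch of size $(LM)^{O(1)}$ that, with high probability, decides whether $|X|\le M$. If so, it returns every $x\in X$ together with a test of the sketch that isolates $x$.*

### 4.2 Oracles on cells

Fix a family $\mathcal F$ of tests and a level $i$. The *signature* of a level-$i$ cell $Q$ is the vector of outcomes of $\mathcal F$ on $X\cap Q$. The cell is *active* if some outcome is positive.

**Lemma 4.4.** *Each of the three sketches can be run on the set of names of active cells, using tests on $X$, at the price of a factor $|\mathcal F|$ in size. Whenever it isolates a cell, we also learn the exact signature of that cell.*

*Proof.* For a test $V$ on names, the lattice points of the cells named in $V$ form a test $V'$. Use the tests $V'\cap U$ for all $U\in\mathcal F$. One of them is positive exactly when $V$ contains the name of an active cell. Inactive cells affect none of these outcomes. So if $V$ isolates $Q$, the outcomes are the signature of $Q$. ∎

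**Corollary 4.5 (Summing).** *Let $Y$ be the set of active cells. Fix $\Delta^{O(1)}$ functions $f$ of a cell's name and signature, each with values in some range $[0,B_f]$. A sketch of size $|\mathcal F|(L/\xi)^{O(1)}$, independent of these functions, estimates every sum $\sum_{Q\in Y}f(Q)$ to within $\xi B_f|Y|$ with high probability.*

*Proof.* Estimate $|Y|$ with relative error $\xi/4$. Multiply by the mean of $f$ over $O(L/\xi^2)$ independent samples, each with failure probability $\xi/4$. Malformed output counts as zero. Each term has expectation within $\xi B_f/4$ of the true mean, so Hoeffding's inequality and a union bound give the claim. ∎

## 5 k-Center Clustering

In this section and the next we prove guarantees of the form $1+O(\varepsilon)$ and $1+O(\delta)$. The theorems follow by rescaling. In this section $\delta=\varepsilon$.

**Zero cost.** For all three objectives, we first estimate $|P|$ with relative error $\delta$. If the estimate is at most $(1+\delta)k$, we return $v=0$ and $\mathsf{Center}(p)=p$. Otherwise $|P|>k$. Two distinct lattice points must then share a center, so $\mathrm{OPT}_k\ge1/2$. We assume this from now on.

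**Algorithm.** We try the radii $r=\frac12(1+\varepsilon)^a$ for $a=0,1,\dots$, up to the first one above $\sqrt d\Delta$. For each radius we run $O(L)$ independent trials, each with its own shift.

Let $i$ be the largest level with $\sqrt d(2^i-1)\le\varepsilon r$. Let $w=\min\{L,\lceil\log_2(r/\varepsilon)\rceil\}$, and call the cells of level $w$ *windows*. A window has a constant number of level-$i$ subcells.

Let $\mathcal F$ consist of the tests that fix bits $i,\dots,w-1$ of every coordinate. The active windows are the nonempty ones, and a window's signature says which subcells are nonempty. Let $\kappa(W)$ be the least number of balls of radius $(1+\varepsilon)r$ that cover the corners of the nonempty subcells of $W$. Exhaustive search finds such a cover in constant time.

On active windows, $\kappa$ lies between 1 and a constant. So Corollary 4.5 estimates $\sum_W\kappa(W)$ with relative error $\varepsilon$. Given $k$, a trial *accepts* if its estimate is at most $(1+c\varepsilon)k$, for a suitable constant $c$. We return $v=(1+2\varepsilon)r$ for the least radius with an accepting trial.

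**Analysis.** Every point is within $\varepsilon r$ of its subcell's corner. So the covers in an accepting trial have $(1+O(\varepsilon))k$ centers in total and serve all of $P$ within distance $v$. To evaluate $\mathsf{Center}(p)$, intersect the tests of $\mathcal F$ with the window of $p$, recompute its cover, and return the nearest center.

Now let $r$ be the first radius that is at least $\mathrm{OPT}_k$. Then $\kappa(W)$ is at most the number of optimal clusters that meet $W$. A cluster has extent at most $2r$ in each coordinate. It meets more than one window with probability at most $2d\varepsilon$, and it never meets more than $2^d$. By Markov's inequality, $\sum_W\kappa(W)\le(1+O(\varepsilon))k$ with probability at least $1/2$. So, with high probability, some trial with this radius accepts.

**Theorem 5.1.** *There is a sketch of size $\tilde O(1)$ whose outcomes on $P$ determine, with high probability, an $(\varepsilon,\varepsilon)$-solution to $k$-center for every $k$. Given $k$, its value is decoded in $\tilde O(1)$ time. For acyclic $q$, computing the outcomes takes $\tilde O(N)$ time, and so does each evaluation of $\mathsf{Center}$.*

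## 6 k-Median and k-Means Clustering

We again run independent trials, each with its own shift. A trial has a parameter $\lambda$, which is a guess for the cost per center. It *fits* $k$ if
$$\mathrm{OPT}_k/k\le\lambda\le2\,\mathrm{OPT}_k/k .$$
Since $\mathrm{OPT}_k/k$ lies between $\Delta^{-d}/2$ and $d\Delta^{d+2}$, it suffices to try $O(L)$ powers of two. We run $O(L)$ trials for each. The lemmas of this section concern one trial and are proved in Appendix B.

### 6.1 Local summaries

Put $\theta_i=\lambda/2^{iz}$. Thus moving $\theta_i$ points by the side length of a level-$i$ cell costs $\lambda$. Let $\mathcal C_i$ be the sketch of Lemma 4.1 with relative error $\alpha\le1/10$ and additive error $\alpha\theta_i$.

For a cell $Q$ of level $i$, write $\theta_Q=\theta_i$ and $n_Q=|P\cap Q|$. Let $\tilde n_Q$ be the estimate decoded from the $\mathcal C_i$-signature of $Q$. With high probability, all cells satisfy
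$$|\tilde n_Q-n_Q|\le\alpha(n_Q+\theta_Q),\tag{1}$$
and we assume this below.

Call $Q$ *touched* if it is active for $\mathcal C_i$. Call it *heavy* if $\tilde n_Q\ge\theta_Q$, and *light* otherwise. Heavy cells are touched. By (1), a heavy cell has $n_Q\ge0.8\,\theta_Q$ and a light cell has $n_Q\le2\theta_Q$. Since $\theta_{i+1}\le\theta_i/2$, the parent of a heavy cell is heavy. Let $t(R)$ and $b(R)$ be the numbers of touched and heavy cells contained in a cell $R$, including $R$ itself.

The *pieces* of $R$ are the maximal light cells contained in $R$. There are at most $2^db(R)+1$ of them. For $p\in P\cap R$, let $\ell_p$ be the side of the piece containing $p$. If $p$ lies in a heavy level-0 cell instead, put $\ell_p=0$. Each piece contributes at most $2\lambda$ to the following sum, so
$$\sum_{p\in P\cap R}\ell_p^z=O\bigl(\lambda(b(R)+1)\bigr).\tag{2}$$

Let $g$ be the least integer with $2^g\ge c_0L/\varepsilon^2$, for a large constant $c_0$ depending on $d$. The *refinement* of a level-$i$ cell is the set of its subcells of level $\max\{i-g,0\}$. The *atoms* of $R$ are the cells in the refinements of its pieces, together with its heavy level-0 cells.

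The summary $C_R$ consists of the corner of each atom $A$, with weight $\tilde n_A$. It can be computed from the touched cells in $R$ and their signatures.

**Lemma 6.1.** *Let $\eta_R=\varepsilon\lambda(b(R)+1)/L$. For a suitable $\alpha=L^{-O(1)}$, every cell $R$ and every nonempty finite set $S$ in its closure $\overline R$ satisfy*
$$|\operatorname{cost}(C_R,S)-\operatorname{cost}(P\cap R,S)|\le\varepsilon\operatorname{cost}(P\cap R,S)+\eta_R .$$

For $j\ge1$, let $S_R(j)$ be the $(1+\varepsilon)$-approximate solution for $C_R$ with at most $j$ centers from Section 2. We take it to be nonempty and project it onto $\overline R$, which increases no distance. Define
$$c_R(j)=\frac{\operatorname{cost}(C_R,S_R(j))+\eta_R}{1-\varepsilon}.$$
By Lemma 6.1, for every nonempty finite $S\subset\overline R$ and every $j\ge\min\{|S|,|C_R|\}$,
$$\operatorname{cost}(P\cap R,S_R(j))\le c_R(j)\le(1+O(\varepsilon))\operatorname{cost}(P\cap R,S)+O(\eta_R).\tag{3}$$
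The left inequality holds for all $j\ge1$.

### 6.2 Independent regions

Let $h=\lceil\log_2(2^{gd}L/\delta)\rceil$. A cell of level $i<L-h$ is *exposed* if it borders its ancestor of level $i+h$.

**Lemma 6.2.** *There is a number $\tau=L^{O(1)}$, $\tau\ge1$, such that a trial that fits $k$ satisfies all of the following with probability at least $1/2$:*

1. *there are $O(Lk)$ heavy cells;*
2. *there are at most $\tau k$ touched cells;*
3. *there are $O(2^{-h}Lk)$ exposed heavy cells.*

Call such a trial *good for $k$*. Set
$$M=\lceil2^{(g+h+1)d}L\tau/\delta\rceil,\qquad J=2^{(g+3)d}M .$$
Both are $(L/\delta)^{O(1)}$, and neither depends on $k$.

A cell $Q$ is *crowded* if $t(Q)>M$. Suppose that the root is crowded. The *regions* are the uncrowded children of crowded cells. They partition the root, and each region $R$ has $|C_R|\le J$. The next lemma says that they can be clustered separately.

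**Lemma 6.3.** *In a trial that is good for $k$ and has a crowded root, there are integers $j_R^*\in[1,J]$, one per region, such that*
$$\sum_Rj_R^*\le(1+O(\delta))k,\qquad\sum_Rc_R(j_R^*)\le(1+O(\varepsilon))\mathrm{OPT}_k .$$

### 6.3 Distributing the centers

We cannot store one integer per region, so we use prices. Let $\pi_{\max}=\varepsilon\lambda\lceil1/(\varepsilon\delta)\rceil$, and order all cells by level and name.

A *rule* is a pair $(\pi,Q_0)$. Here $\pi\in[0,\pi_{\max})$ is a multiple of $\varepsilon\lambda$, and $Q_0$ is a cell or $\infty$. Regions before $Q_0$ get the price $\pi_R=\pi$, and the others get $\pi_R=\pi+\varepsilon\lambda$. Region $R$ chooses the least $j_R\in[1,J]$ that minimizes $\pi_Rj_R+c_R(j_R)$.

The *count* of the rule is $\sum_Rj_R$ and its *value* is $\sum_Rc_R(j_R)$. The rule defines a clustering in which each $p\in P\cap R$ goes to its nearest center in $S_R(j_R)$. By (3), the cost of this clustering is at most the value.

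**Lemma 6.4.** *In a trial that is good for $k$ and has a crowded root, some rule has count at most $(1+O(\delta))k+J$ and value at most $(1+O(\varepsilon))\mathrm{OPT}_k$.*

Applying (3) with a set $S\supseteq P\cap R$ gives $c_R(J)=O(\eta_R)=O(\lambda J)$. So under every rule,
$$c_R(j_R)\le\pi_{\max}J+c_R(J)=O(\lambda J/\delta).\tag{4}$$

### 6.4 The complete algorithm

**The sketch.** A trial uses three further components, drawn independently.

- **Listing inside a cell.** Let $\mathcal L_i$ be the sketch of Lemma 4.3 with budget $M$, run on the touched level-$i$ cells through Lemma 4.4. With high probability, the following holds for every cell $R$. The outcomes on $P\cap R$ of the families $\mathcal L_i$, for $i$ up to the level of $R$, determine whether $R$ is crowded. If it is not, they also determine $t(R)$, $b(R)$ and $C_R$.

- **Sampling parents of regions.** For $1\le i\le L$, let $\mathcal G_i$ contain $\mathcal C_i$ and all intersections of a test from $\mathcal L_0,\dots,\mathcal L_{i-1}$ with one of the $2^d$ tests that fix bit $i-1$ of every coordinate. The name and $\mathcal G_i$-signature of a level-$i$ cell determine whether it is crowded, which of its children are regions, and their functions $c_R$. They therefore determine what these children contribute to the count and value of any rule. Inactive cells are not crowded and contribute nothing. We apply Corollary 4.5 to each $\mathcal G_i$, with $\xi$ a small constant multiple of $\varepsilon\delta/(JL\tau)$.

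- **Listing at the root.** We also list the touched cells of every level with the larger budget $M_0=\lceil\tau J/\delta\rceil$.

The tests evaluated on $P$ are those of the last two components. There are $(L/\delta)^{O(1)}$ of them, and none depends on $P$ or $k$.

**Decoding.** Given $k$, each trial proceeds as follows.

1. If $t(\mathrm{root})\le M_0$, it computes $C_{\mathrm{root}}$ and reports $c_{\mathrm{root}}(k)$, with the centers $S_{\mathrm{root}}(k)$.
2. Otherwise the root is crowded. The trial estimates the total number of active cells of $\mathcal G_1,\dots,\mathcal G_L$. If the estimate exceeds $2L\tau k$, it reports nothing.
3. Otherwise it considers the rules with estimated count at most $(1+c_1\delta)k$, for a suitable constant $c_1$. If there are any, it takes one with least estimated value and reports that estimate plus $\varepsilon\lambda k$.

We return the least report over all trials.

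The estimates depend on $Q_0$ only through its position among the sampled regions. So step 3 only needs to try these regions and $\infty$, and decoding takes $(L/\delta)^{O(1)}$ time.

**Analysis.** We first show that every report is attained by a clustering. For step 1 this is the left inequality of (3). A trial that reaches step 3 has $O(L\tau k)$ active cells. By (4), Corollary 4.5 and the choice of $\xi$, all counts are then estimated to within $\delta k$ and all values to within $\varepsilon\lambda k$. The chosen rule therefore uses at most $(1+O(\delta))k$ centers and costs at most the report.

Next we show that some report is small. With high probability, some trial is good for $k$. If it stops in step 1, then $\eta_{\mathrm{root}}=O(\varepsilon\,\mathrm{OPT}_k)$, and (3) bounds its report by $(1+O(\varepsilon))\mathrm{OPT}_k$.

Otherwise $\tau k\ge t(\mathrm{root})>\tau J/\delta$, so $J<\delta k$. Every active cell contains a touched cell, so there are at most $L\tau k$ active cells and the trial passes step 2. The rule of Lemma 6.4 is then eligible in step 3. Since $\lambda k\le2\,\mathrm{OPT}_k$, the report is again at most $(1+O(\varepsilon))\mathrm{OPT}_k$.

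Finally, consider $\mathsf{Center}(p)$. After step 1 the centers are explicit. After step 3, we evaluate the families $\mathcal L_i$ inside each of the $L+1$ cells containing $p$. This identifies the region $R$ of $p$ and its summary. The rule gives $j_R$, and we return the nearest center of $S_R(j_R)$. Together with Lemma 2.1, this proves our main result.

**Theorem 6.5.** *Let $\delta\in[1/\Delta,1/10]$. There is a sketch of size $(L/\delta)^{O(1)}$ whose outcomes on $P$ determine, with high probability, an $(\varepsilon,\delta)$-solution to $k$-median and to $k$-means for every $k$. Given $k$, its value is decoded in $(L/\delta)^{O(1)}$ time. For acyclic $q$, computing the outcomes takes $N(L/\delta)^{O(1)}$ time, and so does each evaluation of $\mathsf{Center}$.*

## 7 Extensions

**Exactly $k$ centers.** The polynomial dependence on $1/\delta$ lets us remove the slack for most $k$.

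**Corollary 7.1.** *For $k$-median and $k$-means on an acyclic query, $\tilde O(N)$ time suffices to determine values $v_k$ with the following property, with high probability. For every $K_0$, all but an $O(1/(\varepsilon L))$ fraction of the integers $k\le K_0$ satisfy*
$$\mathrm{OPT}_k/(1+\varepsilon)\le v_k\le(1+\varepsilon)\mathrm{OPT}_k .$$

*Proof.* Take $\delta=1/L^2$. If $k$ fails, then $\mathrm{OPT}_{k'}<\mathrm{OPT}_k/(1+\varepsilon)$ for $k'=\lfloor(1+\delta)k\rfloor$. Cover the failing integers greedily from the left by disjoint intervals $[k,k')$. Each interval has at most $\delta K_0$ integers. Nonzero optima lie between $1/2$ and $\Delta^{O(1)}$, so there are $O(L/\varepsilon)$ intervals. ∎

**Centers from the join.** The next result is proved in Appendix C.

**Theorem 7.2.** *Let $q$ be acyclic, and require centers to lie in $P$, both in $\mathrm{OPT}_k$ and in Definition 1.1. For each of the three objectives and any given $k$, an $(\varepsilon,\varepsilon)$-solution is found in $\tilde O(N)$ time with high probability. Each evaluation of $\mathsf{Center}$ takes $\tilde O(N)$ time.*

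**Cyclic queries and updates.** A query is *hierarchical* if, for any two attributes, the sets of atoms containing them are nested or disjoint. Star joins are an example.

**Theorem 7.3.** *For $\delta=L^{-O(1)}$, the outcomes of the sketches in Theorems 5.1 and 6.5 can be:*

1. *computed in $\tilde O(N^{\mathsf{subw}(q)})$ time for every conjunctive query, where $\mathsf{subw}$ is the submodular width;*
2. *maintained in $\tilde O(1)$ amortized time per insertion for every acyclic query;*
3. *maintained in $\tilde O(1)$ time per insertion or deletion for every hierarchical query.*

*For any sequence of $\Delta^{O(1)}$ updates fixed in advance, all decoded values are correct with high probability.*

*Proof.* Each outcome is a Boolean query on a filtered database, and the filters never change. Boolean queries can be evaluated in $\tilde O(N^{\mathsf{subw}})$ time [2]. Hierarchical ones can be maintained in constant time per update [6].

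For part 2, root the join tree. Mark a tuple once it agrees with a marked tuple in every child. Scan the parent tuples with a given key only when that key first acquires a marked child tuple. Every tuple is handled $O(1)$ times, and the outcome is positive exactly when a root tuple is marked. ∎

For queries without self-joins, this reduction to emptiness cannot be improved by more than polylogarithmic factors. Replace every value $a$ of one output attribute by both $2a$ and $2a+1$. The query is nonempty exactly when the value for $k=1$ is positive.

**Bag semantics.** Suppose that only some attributes enter the distance and that duplicates are kept. Make all attributes output attributes, and multiply those that enter the distance by a sufficiently large power of $\Delta$. The remaining attributes then add a negligible fraction to any nonzero optimum. The case of zero cost is detected by applying Lemma 4.1 to the projection.

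**Streams.** Keeping one counter per test gives the values of Theorems 5.1 and 6.5 in one pass over a stream of insertions and deletions in an explicit point set, using $(L/\delta)^{O(1)}$ space. To avoid storing the random functions, replace them one at a time by Nisan's generator [25], following Indyk [22]. This is valid because each point evaluates each function at a single argument. When the other functions are fixed, the counter vector is a sum with one term per argument, so a read-once program computes it in small space.

**Limits.** The following reductions, given in Appendix C, apply already to $R_1(A,B)\Join R_2(B,C)$ with $\Delta=N^{O(1)}$.

**Proposition 7.4.** *Fix any of the three objectives and a constant $c$.*

1. *If $\mathrm{OPT}_k$ can be approximated within a factor $N^c$ in $\tilde O(N)$ time for every given $k$, then triangles in graphs with $m$ edges can be detected in $\tilde O(m)$ time.*
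2. *If some set of centers from $P$ with cost at most $N^c\,\mathrm{OPT}_k$ can be listed in $\tilde O(N+k)$ time, then sparse Boolean matrices can be multiplied in time near-linear in the input and output.*

We know of no algorithm achieving either consequence. See [1] for the second problem.

## 8 Future Work

It would be useful to reduce the logarithmic factors, in particular their dependence on $d$. Our decoder for $k$-center is efficient only for a constant fraction of extra centers, so we do not obtain Corollary 7.1 for that objective. We also leave open whether distances on categorical attributes admit a constant-factor analogue of Theorem 6.5.

## A Missing Proofs from Section 4

We prove Lemmas 4.1 and 4.2 by induction on the dimension, using the following *round* on the first coordinate. It has a small parameter $\beta>0$.

Put $H=1+\ln(2^L/\beta)$. Every $u\in\mathbb U$ independently draws an exponential variable $E_u$ of mean 1 and one of $B=\lceil H^2/\beta^7\rceil$ colors. Round $E_u$ up to a power of $1+\beta$. A *bucket* consists of all $u$ with a given color and a given rounded value $e$. We keep the $(L/\beta)^{O(1)}$ buckets with $\beta2^{-L}\le e\le2H$.

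Let $X_u=\{x':(u,x')\in X\}$, $n_u=|X_u|$ and $n=|X|$. For a bucket $U$ with rounded value $e$, let $X_U=\bigcup_{u\in U}X_u$, and define its *score* as $s(U)=|X_U|/e$. A test $V$ on $X_U$ is simulated by the test $U\times V$ on $X$.

For $X\neq\emptyset$, put $y_u=n_u/E_u$. Let $u^*$ be the maximizer and $y^*$ the maximum.

**Lemma A.1.** *We have $\Pr[u^*=u]=n_u/n$, and $n/y^*$ is exponential with mean 1. With probability $1-O(\beta)$ the round is* clean*, meaning that $u^*$ lies in a kept bucket $U^*$ and:*

1. *$y^*/(1+\beta)\le s(U^*)\le(1+\beta)y^*$;*
2. *$s(U)\le(1-9\beta)y^*$ for every other bucket $U$;*
3. *$\sum_{u\in U^*\setminus\{u^*\}}n_u\le2\beta n_{u^*}$.*

*Proof.* The variables $1/y_u$ with $n_u>0$ are independent exponentials with rates $n_u$. This gives the first sentence. Each of the following events fails with probability $O(\beta)$.

- All $E_u$ lie in $[\beta2^{-L},H]$. This is a union bound.
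- $y^*\ge\beta n$. This fails with probability $\exp(-1/\beta)$.
- $y_u\le(1-10\beta)y^*$ for all $u\ne u^*$. Given $u^*$ and $y^*$, the gap from $1/y^*$ to the next value $1/y_u$ is exponential with rate at most $n$. So the failure probability is $O(\beta)\,\mathbb E[n/y^*]$.
- $T:=\sum_uy_u\le nH/\beta$. Indeed, $\mathbb E[y_u\mathbf 1(E_u\ge\beta2^{-L})]\le n_uH$, so Markov's inequality and the first event apply.
- The sum of $y_uy_{u'}$ over ordered pairs $u\neq u'$ of equal color is at most $T^2/(\beta B)$. Given all $E_u$, its expectation is at most $T^2/B$.

Suppose all five hold. The last sum is then at most $\beta^4n^2$. A bucket whose $y$-values have sum $\sigma$ and maximum $\mu$ contributes at least $\sigma(\sigma-\mu)\ge(\sigma-\mu)^2$ to it. Hence $\sigma-\mu\le\beta^2n\le\beta y^*$ in every bucket.

The three claims now follow from $\max_{u\in U}n_u\le|X_U|\le\sum_{u\in U}n_u$ and $E_u\le e\le(1+\beta)E_u$. ∎

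*Proof of Lemma 4.1.* In dimension 0 the universe is a single point. If $\theta\ge1$, use no test and return 0. Otherwise test the point and return $|X|$.

In higher dimension, let $\beta$ be a small constant multiple of $\alpha$, and run $O(L/\beta^2)$ independent rounds. For each bucket, estimate $|X_U|$ recursively, with relative error $\beta$ and additive error $\theta e/4$. Let $Z$ be the largest estimated score in a round. Return the median of the values $Z$, multiplied by $\ln2$ and rounded to the nearest integer. Property 2 is immediate, and it settles the case $X=\emptyset$.

In a clean round with correct recursive estimates, $|Z-y^*|\le3\beta y^*+\theta/4$. Since $n/y^*$ is exponential, each of the events
$$y^*\ln2\le(1+\alpha/4)n\qquad\text{and}\qquad y^*\ln2\ge(1-\alpha/4)n$$
has probability $1/2+\Omega(\alpha)$. This remains true if we also require the round to be clean. By Hoeffding's inequality, the error before rounding is at most $(\alpha n+\theta)/2$ with high probability. Since $n$ is an integer, rounding at most doubles the error. This proves property 1.

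For property 3, fix a point and a round. The point's first coordinate has rounded value $e$ with probability at most $e$. Given its bucket, the remaining coordinates lie in a recursive test with probability at most $4K'/(\theta e)$, where $K'$ is the bound in one dimension less. The product is $4K'/\theta$. Summing over the values $e$ and the rounds gives $K/\theta$ for some $K=(L/\alpha)^{O(1)}$. ∎

*Proof of Lemma 4.2.* It suffices to find an isolating test. Indeed, add to each test its $dL$ intersections with the conditions that a given bit of a given coordinate is 1. Their outcomes spell out an isolated point.

Dimension 0 is trivial. Otherwise, run one round with $\beta$ a small constant multiple of $\xi$. For each bucket, estimate $|X_U|$ with relative error $\beta$. Independently, run the sampler recursively on $X_U$ with parameter $\beta$. Choose the bucket $U$ with the largest estimated score. Return $U\times V$, where $V$ is the test returned by its sampler.

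In a clean round with correct estimates, the chosen bucket is $U^*$. With probability at least $1-\beta$, the test $V$ isolates a point $x'$ that is uniform in $X_{U^*}$.

Define $x=(u^*,x')$ if the round is clean and $x'\in X_{u^*}$. Otherwise draw $x$ uniformly from $\{u^*\}\times X_{u^*}$. Given the round, $x$ is uniform on this slice. Since $\Pr[u^*=u]=n_u/n$, it is uniform on $X$.

By part 3 of Lemma A.1, with probability at least $1-2\beta$ the point $x'$ lies in no other slice of $U^*$. In that case $U^*\times V$ isolates $x$. The total failure probability is $O(\beta)\le\xi$. ∎

*Proof of Lemma 4.3.* Color the values of each coordinate independently with $(M+1)^2$ colors, and use one test for each vector of colors. Any fixed set of at most $M+1$ points receives distinct vectors with probability at least $1/2$.

Repeat this $O(L)$ times and take a repetition with the most positive outcomes. With high probability, their number exceeds $M$ if $|X|>M$ and equals $|X|$ otherwise. In the second case every point is isolated, and we read its coordinates as above. ∎

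## B Missing Proofs from Section 6

We use the following inequality, which holds for $x,y\ge0$ and $z\in\{1,2\}$:
$$|y^z-x^z|\le\tfrac\varepsilon4\,x^z+\tfrac5\varepsilon\,|x-y|^z.\tag{5}$$

*Proof of Lemma 6.1.* Let $C'_R$ be the summary with the true weights $n_A$. A point $p$ is within $\sqrt d\,2^{-g}\ell_p$ of the corner of its atom. By (2), (5) and the choice of $g$,
$$|\operatorname{cost}(C'_R,S)-\operatorname{cost}(P\cap R,S)|\le\tfrac\varepsilon4\operatorname{cost}(P\cap R,S)+\tfrac14\eta_R .$$
Let $a_A$ be the corner of atom $A$. By (1),
$$|\operatorname{cost}(C_R,S)-\operatorname{cost}(C'_R,S)|\le\alpha\operatorname{cost}(C'_R,S)+\alpha\sum_A\theta_A\operatorname{dist}(a_A,S)^z .$$
We bound the terms of the last sum in three cases.

- If $A$ is a heavy level-0 cell, then $\theta_A\le2n_A$. These terms total at most $2\operatorname{cost}(C'_R,S)$.
- If $A$ lies in the piece $R$ itself, then $\operatorname{dist}(a_A,S)\le\operatorname{diam}(R)$. Its term is $O(2^{gz}\lambda)$.
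- Otherwise the piece containing $A$ has a heavy parent $Q\subseteq R$, and $\theta_A\le2^{(g+1)z}\theta_Q$. Every $p\in P\cap Q$ satisfies $\operatorname{dist}(a_A,S)^z\le2\operatorname{dist}(p,S)^z+2\operatorname{diam}(Q)^z$. Averaging over these $n_Q\ge\theta_Q/2$ points gives
$$\theta_Q\operatorname{dist}(a_A,S)^z\le4\operatorname{cost}(P\cap Q,S)+O(\lambda).$$

Each heavy cell is charged by at most $2^{(g+1)d}$ atoms, and each point lies in at most $L+1$ heavy cells. So the difference between the costs of $C_R$ and $C'_R$ is at most
$$\alpha\,2^{O(g)}\bigl(L\operatorname{cost}(P\cap R,S)+\lambda(b(R)+1)\bigr).$$
Since $2^{O(g)}=L^{O(1)}$, a sufficiently small $\alpha=L^{-O(1)}$ proves the lemma. ∎

*Proof of Lemma 6.2.* Fix an optimal set $S^*$ and a level $i$. At most $3^dk$ cells are neighbors of a cell containing a center. A point in any other cell pays at least $2^{iz}=\lambda/\theta_i$. So, for every shift,
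$$\sum_{Q\text{ of level }i}\min\{1,n_Q/\theta_i\}\le3^dk+\mathrm{OPT}_k/\lambda=O(k).\tag{6}$$

Call $Q$ *dense* if $n_Q\ge\theta_Q/2$. By (6) there are $O(Lk)$ dense cells. Heavy cells are dense, which gives part 1.

By property 3 of Lemma 4.1, $Q$ is touched with probability at most $(K/\alpha)\min\{1,n_Q/\theta_Q\}$. So the expected number of touched cells is $O(LKk/\alpha)$.

Now let $i<L-h$, and condition on the shift modulo $2^i$. This fixes the partition of $P$ into level-$i$ cells, and hence which parts are dense. The position of each part within its ancestor of level $i+h$ is still uniform. It is therefore exposed with probability at most $2d\,2^{-h}$. The expected number of exposed dense cells is $O(2^{-h}Lk)$.

Markov's inequality, with failure probability $1/8$ for each of the two expectations, gives parts 2 and 3 with $\tau=O(LK/\alpha)$. ∎

*Proof of Lemma 6.3.* For a region $R$, let $\mathcal B_R$ consist of $R$ and the heavy cells in $R$ that border $R$. Let $Z_R$ be the set of corners of all cells in the refinements of the members of $\mathcal B_R$. We use the centers
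$$S'_R=(S^*\cap R)\cup Z_R$$
and put $j^*_R=\min\{|S'_R|,J\}$.

*Number of centers.* Crowded cells of one level are disjoint, and each contains more than $M$ touched cells. So there are at most $L\tau k/M$ crowded cells, and the number of regions is $O(2^{-(g+h+1)d}\delta k)$.

At most $2^{(h+1)d}$ members of $\mathcal B_R$ are within $h$ levels of $R$. Every other member is heavy and exposed. Hence
$$\sum_R|Z_R|\le2^{gd}\cdot O\bigl(2^{-gd}\delta k+2^{-h}Lk\bigr)=O(\delta k).$$

*Cost.* Let $p\in P\cap R$. If its nearest center in $S^*$ lies in $R$, its cost does not increase. Otherwise, let $Q$ be the smallest member of $\mathcal B_R$ containing $p$. If $Q$ has level at most $g$, then $p\in Z_R$. If not, then
$$\operatorname{dist}(p,Z_R)\le\sqrt d\,2^{-g}\operatorname{side}(Q).$$
The child of $Q$ containing $p$ is not in $\mathcal B_R$, which leaves two cases.

- The child is light. Then $\operatorname{side}(Q)\le2\ell_p$, so $\operatorname{dist}(p,Z_R)\le2\sqrt d\,2^{-g}\ell_p$.
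- The child does not border $R$. Then $\operatorname{dist}(p,S^*)\ge\operatorname{side}(Q)/2\ge\operatorname{dist}(p,Z_R)$.

By (2), $\operatorname{cost}(P\cap R,S'_R)\le\operatorname{cost}(P\cap R,S^*)+O(\eta_R)$. There are $O(Lk)$ heavy cells and $O(k)$ regions, so
$$\sum_R\eta_R=O(\varepsilon\lambda k)=O(\varepsilon\,\mathrm{OPT}_k).$$
Summing (3) over the regions, with $S=S'_R$, completes the proof. ∎

*Proof of Lemma 6.4.* Let $k^*=\sum_Rj_R^*$ and $c^*=\sum_Rc_R(j_R^*)$. In every region, $j_R$ is at least as good as $j_R^*$ at the price $\pi_R$. So every rule $(\pi,Q_0)$ satisfies
$$\text{value}+\pi\cdot\text{count}\le c^*+(\pi+\varepsilon\lambda)k^*.\tag{7}$$

List the rules by decreasing $\pi$ and, for equal $\pi$, by increasing $Q_0$. In the first rule all prices are $\pi_{\max}$, so its count is at most $k^*+c^*/\pi_{\max}\le(1+O(\delta))k$. In the last rule all prices are 0. Consecutive rules differ in the price of at most one region, so their counts differ by at most $J$.

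Take the first rule with count at least $k^*$, or the last rule if there is none. Its count is at most $(1+O(\delta))k+J$. Either its count is at least $k^*$ or $\pi=0$. In both cases (7) bounds its value by $c^*+\varepsilon\lambda k^*\le(1+O(\varepsilon))\mathrm{OPT}_k$. ∎

## C Missing Proofs from Section 7

*Proof of Theorem 7.2.* The *representative* of a nonempty cell is its lexicographically first point of $P$. Binary search finds it with $O(L)$ adaptive tests.

For $k$-center, let $\kappa(W)$ be the least number of nonempty subcells of $W$ whose corners cover the corners of all its nonempty subcells within distance $(1+2\varepsilon)r$. Their representatives cover $P\cap W$ within distance $(1+4\varepsilon)r$.

An optimal cluster inside one window needs one subcell, namely that of its center. A split cluster needs $O(1)$ subcells per window, given by a maximal $r$-separated subset of its points there. The rest of Section 5 is unchanged.

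For $k$-median and $k$-means, we define candidates $F_R\subseteq P\cap R$. Take $R$ and its heavy cells, then all their neighbors inside $R$, and refine these. Let $F_R$ contain the representative of each resulting nonempty cell. For a region, $|F_R|\le3^d2^{gd}(M+1)\le J$.

Consider any center $c\in P\cap R$. Among $R$ and its heavy cells, let $Q$ be one of lowest level that has a neighbor containing $c$. If this level is at most $g$, then $c\in F_R$. Otherwise some $c'\in F_R$ is within $\sqrt d\,2^{-g}\operatorname{side}(Q)$ of $c$.

For any $p\in P\cap R$, the cell containing $p$ one level below $Q$ is light or has no neighbor containing $c$. So $\operatorname{side}(Q)\le2\max\{\ell_p,\|p-c\|\}$. By (2) and (5), moving all centers of a set $S\subseteq P\cap R$ into $F_R$ increases its cost by at most $O(\varepsilon)\operatorname{cost}(P\cap R,S)+O(\eta_R)$.

Now compute $S_R(j)$ by Lemma 2.2 with the candidates $F_R$. Then (3) holds for all nonempty $S\subseteq P\cap R$ and $j\ge\min\{|S|,|F_R|\}$. Give empty regions no centers and value zero. In Lemma 6.3, use representatives in place of corners. All other arguments are unchanged. Candidates are needed only for the sampled regions, the root in step 1, or the region of a queried point, so $\tilde O(1)$ further tests suffice. ∎

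*Proof of Proposition 7.4.* We may assume that $c$ is a positive integer and $N\geq3$. Rename all values into $\{1,\dots,N\}$, and multiply the $A$- and $C$-values by $N^{2c+5}$. Let $\nu$ be the number of distinct pairs $(a,c')$ in the projection of the join onto $A,C$.

If $k\ge\nu$, one center per pair gives $\mathrm{OPT}_k\le N^4$. If $k<\nu$, two results with different pairs share a center, so $\mathrm{OPT}_k\ge N^{2c+5}/2$.

For part 1, binary search on $k$ therefore computes $\nu$ exactly. Given a graph, let $E$ be its set of ordered adjacent pairs. Let $\Gamma$ be the set of pairs joined by a walk of length two. Both $\Gamma$ and $\Gamma\cup E$ are projections of joins with $O(m)$ tuples: for the second, add a private $B$-value for each pair in $E$. The graph has a triangle exactly when $|\Gamma\cup E|<|\Gamma|+|E|$.

For part 2, view the two matrices as $R_1$ and $R_2$. Use Lemmas 2.1 and 4.1 on the projection to find $k\in[\nu,2\nu]$. A set of centers from $P$ with cost at most $N^{c+4}$ contains a result for every pair. Its projection onto $A,C$ is the Boolean product. ∎
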